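# Universality of the Stochastic Weights of a Multiplicity Automaton and Undecidability under Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether a multiplicity automaton (MA) generates a stochastic language is undecidable, and the property can be destroyed by a small change of the weights. We ask what the set of weights that make a *given structure* stochastic, up to normalization, can look like. We show that every effectively closed set occurs, with two letters and a single negative weight. As a consequence, the problem remains undecidable for one fixed structure, under the promise that the answer does not change when each weight is multiplied by its own arbitrary factor in $[1/K,K]$, however large $K$ is. There is also a structure for which 99% of the weights in a box yield a stochastic language, while no computable weights do. In contrast, over one letter, or for a complete structure, almost all stochastic weights give the language of a probabilistic automaton.

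**Topics:** multiplicity automata, stochastic languages, robustness, undecidability, identification in the limit.

## 1 Introduction

An automaton which generates a probability distribution over words is described by a structure and by weights. For probabilistic automata (PFA), the legal weights of a structure are described by linear constraints. Multiplicity automata (MA) allow negative weights and generate more distributions, but Denis and Esposito (1) raised two objections to their use in learning. A learner which has found the right structure and approximately the right weights may hold an MA which is not stochastic. Moreover, stochasticity is undecidable, and no recursively enumerable family of stochastic MA generates all the stochastic languages of MA with rational weights.

It is tempting to regard the second objection as a by-product of the first. The undecidability proofs in (1; 2; 3), like those for the comparison of automata up to a constant factor (4), compute with exact weights. One may hope that the hard instances lie on a negligible boundary and that the others can be recognized. Neumann (5) proved that this is the case for the positivity of real linear recurrence sequences.

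The closest negative result that we know is due to Fijalkow, Gimbert, Horn and Oualhadj (6). For probabilistic acceptors, the structures all of whose instances have value 1 are recursively inseparable from those with no such instance. In an acceptor, however, a deterministic transition has weight exactly 1 in every instance, so that exact storage is available. In a perturbed MA every transition carries an unknown factor, and the errors grow exponentially with the length of the word.

We therefore ask the following question. *Once the support and the signs of an MA are fixed, which sets can occur as the set of weights for which it generates a stochastic language, up to normalization?*

We show that every effectively closed subset of $(0,\infty)^d$ occurs, as a condition on $d$ ratios of weights, while all the weights range over an arbitrarily wide box (Section 3). This is a universality theorem in the spirit of Mnëv's theorem on point configurations (7). Its main ingredient is a pair of sparse matrices whose products realize every nonnegative integer matrix of a given size exactly, up to scaling, whatever their nonzero entries are.

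It follows that the two objections are independent, and that the negative results of (1) hold for whole boxes of automata (Section 4). We also obtain a structure whose stochastic weights have positive measure but contain no computable point. Finally, we show that both a second letter and some zero weights are needed for these phenomena (Section 5).

## 2 Preliminaries

### 2.1 Multiplicity Automata and Structures

An MA with alphabet $\Sigma$ and set of states $Q$ is given by a row vector $\iota$ of initial weights, a real $Q\times Q$ matrix $M_x$ for each letter $x$, and a column vector $\tau$ of terminal weights. For $w=x_1\cdots x_j$, put $M_w=M_{x_1}\cdots M_{x_j}$. The MA computes the function $P(w)=\iota M_w\tau$. A *stochastic language* is a nonnegative function on $\Sigma^*$ whose sum is 1.

A *structure* $S$ is a nondeterministic finite automaton (NFA) in which each transition, each initial state and each terminal state bears a sign. An *assignment* $\theta$ of $S$ gives each of them a nonzero real weight of that sign. The remaining weights are 0, and $P_\theta$ is the function computed by the resulting MA. The assignments form an open orthant, which we equip with Lebesgue measure. The structure is *complete* if it has all possible transitions and all its states are initial and terminal.

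The equation $\sum_w P_\theta(w)=1$ never survives all small perturbations, but rescaling $\iota$ restores it whenever the sum is finite and positive. This motivates the next definition.

**Definition 1**
*An assignment $\theta$ is* admissible *if $P_\theta$ is a positive multiple of a stochastic language, which is then denoted by $\overline P_\theta$. It is* robust *if all assignments in some neighbourhood of $\theta$ are admissible.*

For $K\ge1$, the *box* $B_K(\theta)$ is the set of assignments obtained by multiplying each weight of $\theta$ by its own factor in $[1/K,K]$.

### 2.2 Known results

We use the following facts.

- Two MA with $n$ and $n'$ states compute the same function if they agree on the words of length less than $n+n'$ (2).
- The first-order theory of the ordered field $\mathbb R$ has effective quantifier elimination (8). The boundary of a semialgebraic set has measure zero.
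- A stochastic language is generated by a PFA if and only if it is computed by an MA with nonnegative weights (9).
- *Matiyasevich's theorem* (10). Given a recursively enumerable (r.e.) set $A\subseteq\mathbb N^j$, one can compute an integer polynomial $\Psi$ such that $x\in A$ if and only if $\Psi(x,v)=0$ for some tuple $v$ of natural numbers.
- *Soittola's theorem* (11; 12). Let $(c_j)$ be a nonnegative real sequence and let $p\ge1$. Suppose that, for each $0\le i<p$, the series $\sum_j c_{pj+i}z^j$ is a polynomial or a rational function with a unique pole of least modulus. Then $a^j\mapsto c_j$ is computed by an MA with nonnegative weights.

For a given structure, let $\mathrm{Pos}_N$ be the set of $\theta$ such that $P_\theta$ is computed by an $N$-state MA with nonnegative weights. By the first two facts, it is semialgebraic and a description over $\mathbb Q$ can be computed.

The same holds for the set $\mathrm{Conv}$ of those $\theta$ for which $\sum_jP_\theta(\Sigma^j)$ converges to a nonzero limit. Indeed, $\sum_jP_\theta(\Sigma^j)z^j=\iota(I-z\sum_xM_x)^{-1}\tau$, and the series converges at $z=1$ exactly when this rational function has no pole in the closed unit disc. An assignment $\theta$ is admissible if and only if $\theta\in\mathrm{Conv}$ and $P_\theta\ge0$.

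### 2.3 Effectively closed sets

A set $F\subseteq(0,\infty)^d$ is *effectively closed* if it is obtained from $(0,\infty)^d$ by removing an r.e. family of open Euclidean balls with rational centres and radii.

**Lemma 1**
*Given an effectively closed set $F$, one can compute $m\geq 1$ and an integer polynomial $\Phi(y,\nu)$ in $d+m$ variables such that, for $y\in(0,\infty)^d$,*
$$y\in F\iff \Phi(y,\nu)\ge0\ \text{ for all }\nu\in\mathbb N^m .$$

**Proof.** Consider the pairs $(p,q)\in\mathbb N^d\times\mathbb N$ such that $q\ge1$ and the open ball of centre $p/q$ and radius $d/q$ lies in one of the removed balls. They form an r.e. set. Let $\Psi(p,q,v)$ be given by Matiyasevich's theorem, let $\nu=(p,q,v)$, and put
$$\Phi(y,\nu)=d^2\,\Psi(p,q,v)^2+\|qy-p\|^2-d^2 .$$
Then $\Phi<0$ if and only if $\Psi=0$ and $\|qy-p\|<d$, and this implies $y\notin F$.

Conversely, let $y$ lie in a removed ball and put $p_i=\lfloor qy_i\rfloor$. Then $\|qy-p\|<d$. For $q$ large, the ball of centre $p/q$ and radius $d/q$ lies in the same removed ball, so $\Psi(p,q,v)=0$ for some $v$. □

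## 3 Realizing effectively closed sets

We first build an automaton which computes exactly although its weights are unknown. We then make it evaluate the polynomial of Lemma 1 at ratios of its own weights.

### 3.1 Exact computation with unknown weights

Let $k\ge2$. Consider the states $0,\dots,k$ and five letters with the following transitions.

| letter | transitions |
|---|---|
| $x_0$ | a loop at every state |
| $x_1$ | $i\to i+1 \bmod (k+1)$ for every $i$ |
| $x_2$ | $0\to1$, $1\to0$, and a loop at every other state |
| $x_3$ | a loop at every state except $0$ |
| $x_4$ | a loop at every state, and $1\to0$ |

We treat the weights of these transitions as independent indeterminates. A *monomial* is a product of integer powers, possibly negative, of these indeterminates. Let $\lambda_i$ be the weight of the loop labelled $x_0$ at state $i$, and let $\rho_i=\lambda_i/\lambda_0$.

A *weighted permutation* is a square matrix with exactly one nonzero entry in each row and each column, this entry being a monomial. The next lemma shows that weighted permutations can be inverted without knowing their entries. The idea of cancelling an unknown drift by moving every coordinate through every position is familiar from dynamical decoupling in physics (13).

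**Lemma 2**
*Let $\mathcal X$ be a monoid of $m\times m$ matrices which is stable under multiplication by monomials. Suppose that it contains a weighted permutation $R$ whose permutation is an $m$-cycle. Then the inverse of every weighted permutation $Y\in\mathcal X$ belongs to $\mathcal X$.*

**Proof.** Some power $\Delta=Y^j$, $j\ge1$, is diagonal. The permutation of $\Delta R$ is an $m$-cycle. Hence $(\Delta R)^m=cI$, where the monomial $c$ is the product of the nonzero entries of $\Delta R$. Thus $Y^{-1}=c^{-1}Y^{j-1}R(\Delta R)^{m-1}$. □

Let $\mathcal M$ be the monoid of all matrices $cM_w$, where $c$ is a monomial and $w$ is a word over the five letters. Write $[X]$ for the submatrix of $X$ on the indices $1,\dots,k$, and put
$$\mathcal N=\{[X] : X\in\mathcal M,\ X(i,0)=0\text{ for all }i\ge1\}.$$
The condition on $X$ is preserved by products, and under it $[XY]=[X][Y]$. So $\mathcal N$ is a monoid, stable under multiplication by monomials.

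We denote the matrix units by $E_{ij}$. We denote by $D_i(\mu)$ the $k\times k$ diagonal matrix with $\mu$ in position $i$ and 1 in the other diagonal positions.

**Lemma 3**
*There is a matrix $G=\mathrm{diag}(\gamma_1,\dots,\gamma_k)$, where the $\gamma_i$ are monomials, such that $G^{-1}\mathcal NG$ contains*

1. *$I-E_{ii}$ for $1\le i\le k$;*
2. *$I+\mu E_{ij}$ for distinct $i,j\in\{1,\dots,k\}$ and every product $\mu$ of powers of $\rho_1,\dots,\rho_k$, including $\mu=1$.*

*The $\gamma_i$, and words which realize these matrices, can be computed.*

**Proof.** We construct more and more elements of $\mathcal N$.

1. The matrices $M_{x_0},M_{x_1},M_{x_2}$ are weighted permutations, and the permutations of the last two generate the symmetric group. So, for each permutation $\pi$ of $\{0,\dots,k\}$, $\mathcal M$ contains a weighted permutation $Y_\pi$ with nonzero entries at the positions $(i,\pi(i))$. By Lemma 2, $Y_\pi^{-1}\in\mathcal M$.

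   The conjugation $X\mapsto Y_\pi^{-1}XY_\pi$ moves the entry $(i,j)$ to $(\pi(i),\pi(j))$ and multiplies it by a monomial. *For a diagonal entry, this monomial is 1.*

2. Taking for $\pi$ the cycle $(1\,2\cdots k)$, we see that Lemma 2 applies to $\mathcal N$. From now on, we freely cancel left and right factors which are weighted permutations of $\mathcal N$.

3. Write $Z=M_{x_3}=\mathrm{diag}(0,\zeta_1,\dots,\zeta_k)$. Then $[Z]$ is a weighted permutation of $\mathcal N$. For $i\geq1$, let $Z_i\in\mathcal M$ be the conjugate of $Z$ associated with the transposition $(0\,i)$. It is diagonal, with $\zeta_i$ in position 0, with 0 in position $i$, and with $\zeta_j$ in every other position $j$. Hence
$$I-E_{ii}=[Z_i][Z]^{-1}\in\mathcal N .$$

4. Conjugating $M_{x_4}$ gives, for $1\le i,j\le k$, elements of $\mathcal M$ of the form
$$T_i=C_i(I+\gamma_iE_{i0}),\qquad T'_j=(I+\delta_jE_{0j})C'_j ,$$
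where $C_i,C'_j$ are diagonal weighted permutations and $\gamma_i,\delta_j$ are monomials. This defines the $\gamma_i$.

   We have $[C'_j]=[T'_j]\in\mathcal N$. Since $T_iZ=C_iZ$, we also have $[C_i]\in\mathcal N$. Note that column 0 vanishes in any product which ends with $Z$.

5. We have
$$[T_iT'_jZ]=[C_i]\,(I+\gamma_i\delta_jE_{ij})\,[C'_j][Z].$$
Hence $I+\gamma_i\delta_jE_{ij}\in\mathcal N$.

6. We have
$$[(I+\gamma_jE_{j0})Z_j(I+\delta_jE_{0j})]=[Z_j]+\gamma_j\delta_j\zeta_jE_{jj}=[Z]\,D_j(\gamma_j\delta_j).$$
Therefore $[T_jZ_jT'_jZ]=[C_j][Z]\,D_j(\gamma_j\delta_j)\,[C'_j][Z]$, and $D_j(\gamma_j\delta_j)\in\mathcal N$.

7. Let $L_i$ be the conjugate of $M_{x_0}=\mathrm{diag}(\lambda_0,\dots,\lambda_k)$ associated with $(0\,i)$. Then $[M_{x_0}L_i^{-1}]=D_i(\rho_i)$ lies in $\mathcal N$. Conjugating with permutations which fix 0, we obtain $D_j(\rho_i)\in\mathcal N$ for all $j$. So $D_j(\mu)\in\mathcal N$ for every $\mu$ as in the statement.

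8. Let $i\ne j$ and let $D=D_j(\mu/(\gamma_j\delta_j))$, which lies in $\mathcal N$ by steps 6 and 7. By step 5, $\mathcal N$ contains
$$D^{-1}(I+\gamma_i\delta_jE_{ij})D=I+\mu\frac{\gamma_i}{\gamma_j}E_{ij}=G(I+\mu E_{ij})G^{-1}.$$

Finally, $I-E_{ii}$ commutes with $G$. All the steps are effective. □

We now pass to the alphabet $\{a,b\}$ by coding $x_l$ as $a^lb$. Let $U_k$ have the states $(i,l)$, where $0\le i\le k$ and $0\le l\le4$, and the following transitions:

- $(i,l)\xrightarrow{a}(i,l+1)$ for $l<4$;
- $(i,l)\xrightarrow{b}(j,0)$ for each transition $i\xrightarrow{x_l}j$ of the table.

Give these transitions arbitrary positive weights. On the states $(i,0)$, the word $a^lb$ acts as the letter $x_l$, with weights which are products of weights of $U_k$. Substituting these products for the indeterminates preserves all the identities above. Each monomial becomes a positive number, and $\lambda_i$ becomes the weight of the loop labelled $b$ at $(i,0)$.

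Let $e_i$ be the unit row vector of the state $(i,0)$, and let $f_i=e_i/\gamma_i$ for $1\le i\le k$.

**Proposition 1**
*Let $k=2n$. Given an $n\times n$ matrix $X$ with entries in $\mathbb N[y_1,\dots,y_k]$, one can compute a word $w(X)\in\{a,b\}^*$ with the following property. For every choice of positive weights on $U_k$, there is $c>0$ such that*
$$f_iM_{w(X)}=c\sum_{j=1}^nX_{ij}(\rho_1,\dots,\rho_k)\,f_j\qquad\text{for all }1\le i\le n.$$

**Proof.** Let $Y$ be the product of the following four groups of matrices, in this order, where $i$ and $j$ range over $1,\dots,n$:

- the matrices $I+\mu E_{i,n+j}$, one for each monomial $\mu$ of $X_{ij}(\rho)$, counted with its multiplicity;
- the matrices $I-E_{ii}$;
- the matrices $I+E_{n+j,j}$;
- the matrices $I-E_{n+j,n+j}$.

For $i\le n$, the first two groups send $e_i$ to $\sum_jX_{ij}e_{n+j}$, and the last two send this vector to $\sum_jX_{ij}e_j$. By Lemma 3, some word acts on the span of $e_1,\dots,e_k$ as $cGYG^{-1}$, where $c$ is a monomial. Its code is the required word, since $f_iG=e_i$ and $e_jG^{-1}=f_j$. □

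The word $w(X)$ does not depend on the weights, and the vectors $f_i$ do not depend on $X$. Concatenating such words therefore multiplies the matrices, with no error other than a common positive factor.

### 3.2 The universality theorem

**Theorem 1**
*Given an effectively closed set $F\subseteq(0,\infty)^d$, one can construct a structure $S_F$ over $\{a,b\}$ with a single negative sign, borne by a terminal state, and with $d+1$ distinguished loops. Writing $\lambda_0,\dots,\lambda_d$ for the weights of these loops and $\rho(\theta)=(\lambda_1/\lambda_0,\dots,\lambda_d/\lambda_0)$, the following properties hold.*

*(i) For every assignment $\theta$ with $\rho(\theta)\notin F$, the function $P_\theta$ takes a negative value.*

*(ii) There are words $u_0,\dots,u_d$ such that, for every assignment $\theta$, $P_\theta(u_i)>0$ and $P_\theta(u_i)/P_\theta(u_0)=\lambda_i/\lambda_0$.*

*(iii) Given a rational $K\ge1$ and a rational point $y\in(0,\infty)^d$, one can compute a rational assignment $\theta^*$ such that $\rho(\theta^*)=y$ and, for all $\theta\in B_K(\theta^*)$,*
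$$\theta\text{ is admissible}\iff\rho(\theta)\in F .$$
*When $\theta\in B_K(\theta^*)$ is admissible, $P_\theta(w)>0$ for every word $w$.*

*In particular, $\rho$ maps the set of admissible assignments onto $F$.*

**Proof.** Evaluating a polynomial at letter counts (14) and amplifying a ratio by repetition (4) are known devices. Proposition 1 lets us use them without knowing the weights.

1. *The matrices.* Write the polynomial of Lemma 1 as $\Phi=\Phi_+-\Phi_-$, where $\Phi_+$ and $\Phi_-$ have coefficients in $\mathbb N$ and positive constant terms. Let $\kappa$ bound their degrees in $\nu$. Consider the pairs $(\sigma,\alpha)$ with $\sigma\in\{+,-\}$, $\alpha\in\mathbb N^m$ and $|\alpha|\le\kappa$. Increasing $\kappa$ if necessary, assume that their number $n$ is at least $d$. Number them from 1 to $n$, so that $(-,0)$ has number 1 and $(+,0)$ has number $n$.

   We work in $U_{2n}$. For $\nu\in\mathbb N^m$, put
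$$v_\sigma(\nu)=\sum_{|\alpha|\le\kappa}\nu^\alpha f_{(\sigma,\alpha)},$$
so that $v_-(0)=f_1$ and $v_+(0)=f_n$. The following linear maps have matrices with entries in $\mathbb N[y_1,\dots,y_d]$ in the basis $f_1,\dots,f_n$.

   - $X_0$ sends $f_1$ to $v_+(0)+v_-(0)$ and the other basis vectors to 0.
   - For $1\le j\le m$, $X_j$ sends $v_\sigma(\nu)$ to $v_\sigma(\nu')$, where $\nu'$ is obtained by adding 1 to $\nu_j$. Its entries are given by the binomial formula.
   - $X_\#$ sends $f_{(\sigma,\alpha)}$ to $v_\sigma(0)$ times the coefficient of $\nu^\alpha$ in $\Phi_\sigma(y,\nu)$. It thus sends $v_\sigma(\nu)$ to $\Phi_\sigma(y,\nu)\,v_\sigma(0)$.

2. *The structure.* Define
$$W=ab\;w(X_0)\,\{w(X_1),\dots,w(X_m),w(X_\#)\}^*$$
and $u_i=(ab)^i\,b\,(ab)^{n-i}$ for $0\le i\le d$. The structure $S_F$ is the disjoint union of two parts. The first is $U_{2n}$, with initial state $(0,0)$ and terminal states $(n,0)$ and $(1,0)$. The second is a deterministic automaton for the complement of the regular language $W'=W\cup\{u_0,\dots,u_d\}$.

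   The only negative sign is that of the terminal state $(1,0)$. We write $\tau_+$ and $-\tau_-$ for the terminal weights of $(n,0)$ and $(1,0)$. The distinguished loops are those labelled $b$ at $(0,0),\dots,(d,0)$.

3. *Proof of (ii).* The second part rejects $u_i$. In the first part, $u_i$ labels a single path from $(0,0)$. It is the path labelled $(ab)^n$ from $(0,0)$ to $(n,0)$, with the loop of weight $\lambda_i$ inserted.

4. *The values on $W$.* Let $\theta$ be any assignment, let $\rho=\rho(\theta)$, and factor a word $w\in W$ as in the definition of $W$. Suppose that the factor $w(X_\#)$ occurs $t\ge0$ times. These occurrences end $t$ successive rounds. Let $\nu^{(s)}\in\mathbb N^m$ count the factors $w(X_1),\dots,w(X_m)$ in round $s$, and let $\nu'$ count those which follow the last round.

   After $ab$, the vector of the first part is a positive multiple of $f_1$. By Proposition 1, after $w$ it is a positive multiple of
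$$\prod_{s=1}^t\Phi_+(\rho,\nu^{(s)})\;v_+(\nu')+\prod_{s=1}^t\Phi_-(\rho,\nu^{(s)})\;v_-(\nu').$$
The second part rejects $w$. Hence, for some $c>0$,
$$P_\theta(w)=c\left(\frac{\tau_+}{\gamma_n}\prod_{s=1}^t\Phi_+(\rho,\nu^{(s)})-\frac{\tau_-}{\gamma_1}\prod_{s=1}^t\Phi_-(\rho,\nu^{(s)})\right).\tag{$*$}$$

5. *Proof of (i).* If $\rho\notin F$, there is $\nu$ with $0<\Phi_+(\rho,\nu)<\Phi_-(\rho,\nu)$. Take $\nu^{(s)}=\nu$ for all $s$. Then $(*)$ is negative for $t$ large enough.

6. *The choice of $\theta^*$.* Let $h$ be the number of states of $U_{2n}$. Give weight 1 to both initial states and to all positive terminal states. Give weight $1/(4K)$ to the transitions of the second part. Give the transitions of the first part positive rational weights at most $1/(4hK^3)$, chosen so that $\lambda_i/\lambda_0=y_i$ for $1\le i\le d$.

   The ratio $\gamma_1/\gamma_n$ is a known monomial in the transition weights. We can thus compute a rational $\eta>0$ which bounds it from below when these weights vary by factors in $[1/K,K]$. Complete $\theta^*$ by setting
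$$\tau_-^*=\frac{\min(\eta,K^{-2})}{2K^2}.$$

7. *Proof of (iii).* In view of (i), it suffices to consider $\theta\in B_K(\theta^*)$ with $\rho(\theta)\in F$. There are three kinds of words.

   - Let $w\in W$. We have $\tau_-/\tau_+\le K^2\tau_-^*<\eta\le\gamma_1/\gamma_n$, and $\Phi_+(\rho,\nu)\ge\Phi_-(\rho,\nu)>0$ for all $\nu$. So $(*)$ is positive.
   - The words $u_i$ have positive values by (ii).
   - Let $w\notin W'$. The second part contributes at least $K^{-2}(4K^2)^{-|w|}$. In the first part, $w$ labels at most $h^{|w|}$ paths from the initial state, and each transition has weight at most $1/(4hK^2)$. The negative contribution therefore has absolute value at most
   $$K^2\tau_-^*(4K^2)^{-|w|}\le\tfrac12K^{-2}(4K^2)^{-|w|}.$$

   Thus $P_\theta>0$. The same counting gives $P_\theta(w)\le2K^2\,4^{-|w|}$, which is summable over $\{a,b\}^*$. Hence $\theta$ is admissible.

For the last assertion, take $y=(1,\dots,1)$. Then $\rho(B_K(\theta^*))$ contains $[1/K,K]^d$, and $K$ is arbitrary. □

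**Remark.** For any structure, the assignments which produce a negative value form the union of the effectively given open sets $\{\theta:P_\theta(w)<0\}$. So, apart from the semialgebraic condition $\mathrm{Conv}$, admissibility is always an effectively closed condition. Theorem 1 shows that it can be an arbitrary one.

## 4 Knowing the structure does not remove the drawbacks of MA

In this section, Theorem 1 is applied with $d=1$.

### 4.1 Undecidability survives perturbations of any size

Let $H\subseteq\{1,2,\dots\}$ be r.e. and not recursive. The open intervals $J_e=(2^{3e^2-3e},2^{3e^2+3e})$, $e\ge1$, are pairwise disjoint. Let $S_H$ be the structure associated with
$$F=(0,\infty)\setminus\bigcup_{e\in H}J_e .$$
Let $\theta_e$ be the assignment given by Theorem 1(iii) for $K=2^e$ and $y=2^{3e^2}$, and put $B^e=B_{2^e}(\theta_e)$. On this box, $\rho$ differs from $y$ by a factor of at most $2^{2e}$, so it stays in $J_e$. Consequently:

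- if $e\notin H$, every assignment of $B^e$ is admissible;
- if $e\in H$, every assignment of $B^e$ produces a negative value.

**Corollary 1**
*Let $K\ge1$. It is undecidable whether a rational assignment $\theta$ of the fixed structure $S_H$ is admissible, even under the promise that either all assignments of $B_K(\theta)$ are admissible or none is.*

**Proof.** The promise holds for $\theta_e$ as soon as $2^e\ge K$. An algorithm would thus decide membership in $H$ for all but finitely many $e$. □

It is shown in (1) that an r.e. family of stochastic MA must miss some language. It must in fact miss arbitrarily wide boxes of them.

**Corollary 2**
*Let $\mathcal R$ be an r.e. set of MA with rational weights which generate stochastic languages. There are infinitely many $e\notin H$ such that none of the languages $\overline P_\theta$, $\theta\in B^e$, is generated by a member of $\mathcal R$ or by a PFA with real weights.*

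**Proof.** Let $A$ be the set of $e$ for which there is $\theta\in B^e$ such that either $\theta\in\bigcup_N\mathrm{Pos}_N$, or $P_\theta$ is a positive multiple of the function of a member of $\mathcal R$. For a given $N$, or a given member of $\mathcal R$, the existence of such a $\theta$ is decidable by Section 2.2. So $A$ is r.e., and it is disjoint from $H$. The complement of $H$ is not r.e., so it has infinitely many elements outside $A$. □

In the model of identification in the limit of (1), a learner for a class of stochastic MA must, with probability one, output only members of the class, and their languages must converge to the target. We allow hypotheses with computable real weights, given by programs, and we only ask for pointwise convergence.

**Corollary 3**
*The class of stochastic MA with structure $S_H$ is not identifiable in the limit with probability one. This remains true if the learner is only required to succeed on robust targets with rational weights.*

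**Proof.** Consider the targets $\overline P_{\theta_e}$, $e\notin H$. The total mass of $P_{\theta_e}$ is the value at 1 of a rational function over $\mathbb Q$. So these targets are generated by robust rational assignments.

They give positive probability to every word, and hence to every finite sample. A successful learner must therefore output a member of the class on every nonempty finite sample.

Let $A$ be the set of $e$ such that the learner outputs, on some such sample, an assignment $\theta$ with $\rho(\theta)\in J_e$. This set is r.e., and it is disjoint from $H$ by Theorem 1(i). If $e\notin H$ and the target is $\overline P_{\theta_e}$, then Theorem 1(ii) shows that the ratios $\rho$ of the hypotheses converge almost surely to $2^{3e^2}\in J_e$. So $A$ is the complement of $H$, a contradiction. □

The requirement that the hypotheses belong to the class matters here. Learning with intermediate hypotheses which need not be stochastic is studied in (15).

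### 4.2 Admissible weights may be abundant and never computable

**Corollary 4**
*Let $K\ge2$ and $\epsilon>0$ be rational. There are a structure $S$ and a rational assignment $\theta^*$ such that:*

1. *a uniformly random element of $B_K(\theta^*)$ is admissible with probability at least $1-\epsilon$;*
2. *no admissible assignment of $S$, inside or outside this box, has all its weights computable;*
3. *no admissible assignment of $S$ is robust, and none yields the language of a PFA.*

**Proof.** We use the classical covering of the computable reals by intervals of small total length (16). For each $e\ge0$, run the $e$-th program on the input $\epsilon_e=\epsilon\,2^{-e-4}$. If it returns a rational number $q$, remove the interval $(q-2\epsilon_e,q+2\epsilon_e)$ from $(0,\infty)$. The remaining set $F$ is effectively closed, and the removed length is at most $\epsilon/2$. A computable real has a program which approximates it within any requested error, so it is removed.

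Take $S=S_F$, and take $\theta^*$ as in Theorem 1(iii) with $y=1$. Conditionally on $\lambda_0$, the ratio $\rho$ is uniform on an interval of length at least $(K-1/K)/K\ge3/4$. It thus falls outside $F$ with probability at most $2\epsilon/3$. This proves item 1.

A computable assignment has a computable ratio $\rho$, so it produces a negative value by Theorem 1(i). This proves item 2.

Rational assignments are dense, so no assignment is robust. Finally, a nonempty set $\mathrm{Pos}_N$ would contain a point with algebraic coordinates, since it is semialgebraic over $\mathbb Q$. This point would be computable and would produce no negative value. Hence all the sets $\mathrm{Pos}_N$ are empty. □

One might try to avoid such automata by keeping only the robust ones. But robustness is harder to recognize than admissibility, which is co-r.e. for rational assignments.

**Corollary 5**
*There is a structure whose set of robust rational assignments is $\Sigma^0_2$-complete. In particular, robustness is undecidable even with an oracle for admissibility.*

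**Proof.** A rational assignment $\theta$ is robust if and only if there is a rational $K>1$ such that $B_K(\theta)\subseteq\mathrm{Conv}$ and, for every word $w$, the value of $w$ is nonnegative throughout $B_K(\theta)$. By Section 2.2, this is a $\Sigma^0_2$ condition.

Let $(W_e)_{e\ge1}$ be a standard enumeration of the r.e. sets. Remove from $(0,\infty)$ the interval $(e+2^{-j-1},e+2^{-j})$ whenever $j\ge1$ and $W_e$ has at least $j$ elements. The remaining set $F$ contains every positive integer $e$, and $e$ is interior to $F$ exactly when $W_e$ is finite.

The map $\rho$ is continuous and open. So the assignment of $S_F$ given by Theorem 1(iii) for $K=2$ and $y=e$ is robust exactly when $W_e$ is finite. This condition is $\Sigma^0_2$-complete (17). □

## 5 Two letters and zero weights are both necessary

We now show that complete structures and one-letter structures behave in the opposite way to the structure of Corollary 4. The first proof uses the link between nonnegative representations and invariant polyhedral cones, which goes back to Heller (18).

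**Proposition 2**
*For a complete structure, almost every assignment $\theta$ with $P_\theta\ge0$ belongs to some $\mathrm{Pos}_N$.*

**Proof.** Call $\theta$ *minimal* if the vectors $\iota M_w$ span $\mathbb R^Q$ and so do the vectors $M_w\tau$. Almost every assignment is minimal. Indeed, for a letter $a$, the determinants of $(\iota M_a^j)_{j<|Q|}$ and $(M_a^j\tau)_{j<|Q|}$ are nonzero polynomials in the weights.

Let $\mathcal B$ be the Borel set of minimal assignments which satisfy $P_\theta\ge0$ and belong to no $\mathrm{Pos}_N$. Fix $\theta\in\mathcal B$, and let $C$ be the closed convex cone generated by the vectors $\iota M_w$. It has nonempty interior, $CM_x\subseteq C$ for every letter $x$, and $vM_w\tau\ge0$ for all $v\in C$ and all $w$.

If both $v$ and $-v$ are in $C$, then $vM_w\tau=0$ for all $w$, so $v=0$. Hence there is a column vector $u$ with $vu>0$ on $C\setminus\{0\}$, and $C_1=\{v\in C:vu=1\}$ is compact.

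Let $\Omega$ be the set of triples $(\iota',(M'_x)_x,\tau')$ such that
$$\iota'\in\operatorname{int}C,\qquad C_1M'_x\subseteq\operatorname{int}C\ \text{ for all }x,\qquad v\tau'>0\ \text{ for all }v\in C_1 .$$
This set is open and stable under multiplication by positive scalars. It contains $(v_0,(uv_0)_x,u)$ for any $v_0\in\operatorname{int}C$. Moreover, $\theta+\Omega\subseteq\Omega$.

Take a triple in $\Omega$. The compact set $\{\iota'\}\cup\bigcup_xC_1M'_x$ lies in the interior of $C$, so it is covered by finitely many simplices contained in $C$. Let $v_1,\dots,v_N$ be their vertices. Then $\iota'$ and all the $v_iM'_x$ are nonnegative combinations of the $v_j$. Use these coefficients as initial and transition weights, and use the numbers $v_i\tau'\ge0$ as terminal weights. This gives a nonnegative MA which computes the same function as the triple.

So $\mathcal B$ does not meet the nonempty open cone $\theta+\Omega$ with apex $\theta$. Hence no point of $\mathcal B$ is a density point of $\mathcal B$, and Lebesgue's density theorem shows that $\mathcal B$ has measure zero. □

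**Proposition 3**
*For a structure over one letter $a$, let $\theta$ be an assignment whose weights are algebraically independent over $\mathbb Q$. If $P_\theta\ge0$, then $\theta$ belongs to some $\mathrm{Pos}_N$.*

**Proof.** For a strongly connected component $C$ which contains a cycle, let $\theta_C$ be its transition weights and let $M_C$ be the corresponding block of $M_a$. The nonzero eigenvalues of $M_a$ are the reciprocals of the roots of the polynomials $\chi_C(z)=\det(I-zM_C)$.

1. *The polynomial $\chi_C$ is irreducible over $\mathbb Q(\theta_C)$.* Regard the weights as indeterminates. The monomials of $\det(I-M_C)$ correspond bijectively to the families of vertex-disjoint simple cycles. Suppose that this polynomial is a product of two nonconstant factors, normalized to have constant term 1. Each weight occurs with degree one, so it occurs in exactly one factor. This colours the transitions of $C$ with two colours, and no cancellation occurs in the product.

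   The monomials of each factor are then monomials of the determinant, so every simple cycle has a single colour. The product of two cycles of different colours is a monomial of the determinant, so these cycles are vertex-disjoint. Thus no state meets both colours, which contradicts the connectedness of $C$.

   Hence $\det(I-M_C)$ is irreducible. The substitution $\theta_C\mapsto z\theta_C$ is an automorphism of $\mathbb Q[\theta_C,z,z^{-1}]$, and $\chi_C(0)=1$. So $\chi_C$ is irreducible in $\mathbb Q[\theta_C,z]$, and Gauss's lemma applies.

2. *If $\lambda,\mu$ are nonzero eigenvalues, $|\mu|=|\lambda|$, and $\lambda^p>0$ for some $p\ge1$, then $\mu/\lambda$ is a root of unity.* We have $\lambda^{2p}=(\mu\bar\mu)^p$. Suppose that $\lambda$ and $\mu$ come from different components $C$ and $C'$. Then $\lambda$ is algebraic over both $\mathbb Q(\theta_C)$ and $\mathbb Q(\theta_{C'})$, hence over $\mathbb Q$. But then $\chi_C(1/\lambda)=0$ contradicts the algebraic independence of $\theta_C$.

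   So $\lambda,\mu,\bar\mu$ come from one component $C$. Write $\langle x\rangle$ for the class of $x$ in $\mathbb C^*$ modulo roots of unity, a $\mathbb Q$-vector space which we write additively. The Galois group of $\chi_C$ acts linearly on the span of the classes of the nonzero eigenvalues of $M_C$. By step 1, it permutes these classes transitively. They therefore have the same norm for an invariant inner product. The relation $2\langle\lambda\rangle=\langle\mu\rangle+\langle\bar\mu\rangle$ then forces $\langle\mu\rangle=\langle\lambda\rangle$.

3. Choose $p$ such that $\mu^p=\lambda^p$ whenever the ratio of two nonzero eigenvalues $\mu,\lambda$ is a root of unity. For $0\le i<p$, the poles of $\sum_jP_\theta(a^{pj+i})z^j$ are among the numbers $\lambda^{-p}$. If this series is not a polynomial, Pringsheim's theorem gives a positive pole of least modulus. By step 2, it is the only pole of that modulus. Soittola's theorem concludes the proof. □

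**Theorem 2**
*Let $S$ be a complete structure or a structure over one letter. Almost every admissible assignment of $S$ is robust and yields the language of a PFA. Moreover, there is an algorithm which reads arbitrarily precise approximations of an assignment $\theta$, halts for almost every $\theta$, and correctly decides whether $\theta$ is admissible whenever it halts.*

**Proof.** Almost every assignment has algebraically independent weights. By Propositions 2 and 3, almost every admissible assignment thus lies in one of the semialgebraic sets $\mathrm{Pos}_N\cap\mathrm{Conv}$. Their boundaries have measure zero, so almost every admissible assignment lies in the interior of one of them. This proves the first assertion.

The algorithm searches for an open rational box around $\theta$ of one of three kinds. It accepts if the box is contained in some $\mathrm{Pos}_N\cap\mathrm{Conv}$. It rejects if the box is disjoint from $\mathrm{Conv}$, or if some word has a negative value throughout the box. For a given box and a given $N$ or word, each test is decidable. Since the boundary of $\mathrm{Conv}$ has measure zero, the search succeeds for almost every $\theta$. □

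Over one letter, the algorithmic statement is the analogue, for an arbitrary structure, of the almost-everywhere result of (5) on linear recurrences.

## 6 Conclusion

For a PFA, the legal weights of a structure are defined by linear constraints. A single negative terminal weight is enough to replace them by an arbitrary effectively closed condition. The undecidability of stochasticity is therefore not caused by finely tuned weights: it holds on boxes of any width. Nor is the lack of robustness confined to a negligible set, since it can affect all the admissible assignments of a structure while these fill most of a box.

The structures of Section 4 are large, because they encode Diophantine equations, and we do not know how few states would suffice. It would also be useful to find conditions on the support, weaker than completeness, under which Theorem 2 still holds. They would describe sparse classes of MA in which a learner can almost always check its hypotheses.
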